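# Coherence for local Gaussian and other generalised cross-spectra

Claude

*Autonomous unpublished manuscript*

**Abstract.** The local Gaussian cross-spectrum of Jordanger and Tjøstheim is local, and it equals the ordinary cross-spectrum for normalised Gaussian time series, but its coherence had to be abandoned. This paper asks whether another dependence measure could have done better. It considers all bounded real functions of the lagged copulas that vanish at independence, without assuming continuity.

First, suppose that the measure sees the data only through bounded intervals or finitely many bounded test functions, and that it has slope $a$ along the Gaussian copulas at independence. A sharp lower bound is found for its largest amplitude over pairs of i.i.d. series. For the local Gaussian correlation at the centre, with the product normal kernel and bandwidth 0.6, the squared coherence of such a pair can exceed 10. Second, unless the measure is a multiple of the normal scores correlation, its cross-spectrum can be nonzero at a frequency where a Gaussian component has no power. Third, suppose that the measure equals one at comonotonicity and always gives non-negative definite spectral matrices. For series with summable correlations, the Hellinger affinity between its spectrum and the ordinary spectrum of the normal scores is then at least $\sqrt a$, and this constant is best possible.

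## 1 Introduction

The size of a cross-spectrum is usually judged by comparing it with the two auto-spectra. The resulting squared coherence lies between zero and one, and it measures how strongly two time series are related at each frequency.

Jordanger and Tjøstheim (2023), hereafter JT23, replaced the ordinary cross-correlations with local Gaussian ones. They obtained a cross-spectrum that can be directed at a chosen part of the distribution, and that returns the ordinary cross-spectrum for Gaussian series. The cospectrum, quadrature spectrum, amplitude and phase all carried over to this setting. The coherence did not. Section 2.3 of JT23 reports that it lacked the classical properties, and points to complex-valued auto-spectra and estimated denominators near zero.

This raises the question of whether the failure is peculiar to the local Gaussian correlation, or whether every construction with the same aims must suffer from it. The present paper shows that it is unavoidable for spectra built lag by lag from copulas, and it determines how much must be given up in order to restore a coherence.

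**Generalised spectra and positivity:** The copula spectra of Dette et al. (2015) and Baruník and Kley (2019) are ordinary spectra of indicator series. They have a valid coherence, but they do not return the ordinary spectrum in the Gaussian case. In the other direction, Jordanger and Tjøstheim (2022) remarked that local Gaussian autocorrelations might not be non-negative definite.

The same tension is known for correlation matrices. Correlations of transformed ranks give non-negative definite matrices (Hofert and Koike, 2019). The normal scores correlation is in addition consistent at the Gaussian model (Boudt et al., 2012), whereas consistency corrections of other scores destroy positivity (Raymaekers and Rousseeuw, 2021). These statements concern particular families of measures. The theorems of Schoenberg (1942) and Rudin (1959) describe a positive definite measure on the Gaussian copulas only. Under continuity assumptions, positive definite measures are related to the representations of the group of measure-preserving maps, for which see Neretin (1996). That theory is not used here.

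**The present approach:** The dependence measure will be an arbitrary bounded function of the copula that vanishes at independence. Its *gain* $a$ is its slope along the Gaussian copulas at independence. Three results are proved.

1. If the measure sees the data through two windows, of widths $\sigma_F,\sigma_G\in(0,1)$ in a sense defined below, then the supremum of its amplitude over pairs of i.i.d. series is at least $|a|/(\sigma_F\sigma_G)$. The bound is attained by an explicit measure. It follows that the local Gaussian coherence can exceed one even when both auto-spectra are identically one.
2. If the cross-spectrum vanishes at one given frequency whenever a Gaussian component has no power there, then the measure is a multiple of the normal scores correlation. Neither continuity, positivity nor correct Gaussian values are assumed.
3. If the measure is non-negative definite and normalised, then its spectrum has Hellinger affinity at least $\sqrt a$ with the ordinary one, under summability. The constant is sharp.

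All three concern population quantities. For measures of the form $\operatorname E[u(X)u(Y)]$, the inequality in the third result follows from a bound of Gray et al. (1975). The new part is that it holds for every non-negative definite measure.

**An overview of the paper:** Section 2 gives the definitions and the three theorems. Section 3 applies them to local Gaussian and quantile-based spectra, and Section 4 concludes. The theorems are proved in Appendix A, using the lemmas in Appendix B.

## 2 Definitions

### 2.1 Dependence measures and their spectra

Let $\gamma$, $\varphi$ and $\Phi$ be the standard normal law, density and distribution function. As in JT23, all time series are *normalised*, i.e., their univariate marginals are transformed to $\gamma$. The bivariate copulas are thereby identified with the set $\mathcal P$ of laws on $\mathbb R^2$ that have both marginals equal to $\gamma$.

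Let $N_r\in\mathcal P$ be the Gaussian law with correlation $r\in[-1,1]$, and let $\rho(P)=\int xy\,dP$ be the normal scores correlation.

**Definition 2.1.** A *dependence measure* is a bounded function $R:\mathcal P\to\mathbb R$ with $R(N_0)=0$. Its value at the law of $(X,Y)$ is written $R(X,Y)$.

1. $R$ has *gain* $a$ if $R(N_r)=ar+o(r)$ as $r\to0$.
2. $R$ is *calibrated* if $R(N_r)=r$ for all $r\in[-1,1]$.
3. For a normalised strictly stationary series $(Z_{1,t},\dots,Z_{d,t})$, the *spectra* of $R$ are
$$f^R_{k\ell}(\omega):=\sum_{h\in\mathbb Z}R(Z_{k,t+h},Z_{\ell,t})\,e^{-2\pi i\omega h},$$
provided the sums converge absolutely. The *squared coherence* is
$$\mathcal Q^R:=|f^R_{12}|^2/|f^R_{11}f^R_{22}|.$$

The superscript is omitted for the ordinary spectra, which correspond to $R=\rho$.

**Definition 2.2.** A *test series* is a normalised, strictly stationary bivariate series that is finitely dependent, i.e., $m$-dependent for some $m$. It is *white* if each of its two components is i.i.d.

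A test series satisfies any of the usual mixing conditions, and its spectra are trigonometric polynomials. For a white test series, both auto-spectra equal the constant $R(N_1)$.

### 2.2 Windows

**Definition 2.3.** A *window* is a subspace $F$ of $L^2(\gamma)$ of one of the following types:

1. the span of the constants and finitely many bounded functions;
2. all functions in $L^2(\gamma)$ that are constant outside a given bounded interval.

With $\Pi_F$ the orthogonal projection onto $F$, and $x$ the identity function, the *width* of $F$ is $\sigma_F:=\|\Pi_Fx\|$. When $\sigma_F>0$, put $u_F:=\Pi_Fx/\sigma_F$.

A dependence measure is *local to* the windows $(F,G)$ if $R(P)$ depends on $P$ only through the integrals $\int f(x)g(y)\,dP$, with $f\in F$ and $g\in G$.

Note that $\sigma_F<1$, since $F$ is closed and $x\notin F$. The function $u_F$ is bounded, with mean zero and variance one.

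### 2.3 The local Gaussian correlation

Let $\psi_\theta$ be the five-parameter bivariate Gaussian density, and let $K_b(w)=(2\pi b^2)^{-1}e^{-|w|^2/2b^2}$ be the product normal kernel, which is used throughout. For a point $v=(v_1,v_2)$, Hjort and Jones (1996) and Tjøstheim and Hufthammer (2013) consider the penalty function
$$q(\theta)=\int K_b(w-v)\psi_\theta(w)\,dw-\int K_b(w-v)\log\psi_\theta(w)\,dP(w).\tag{2.1}$$

The *local Gaussian correlation* $\rho_{v,b}(P)$ is the correlation parameter of the minimiser. The smallest value is taken if there are several minimisers, and $\rho_{v,b}(N_{\pm1}):=\pm1$. At diagonal points $v$, the resulting $\mathcal Q^R$ is the absolute value of the squared coherence discussed in JT23.

**Lemma 2.1.** *For every $v$ and $b>0$, $\rho_{v,b}$ is a well-defined calibrated dependence measure. It is local to $(F_{v_1,b},F_{v_2,b})$, where*
$$F_{s,b}:=\operatorname{span}\{1,\ x^je^{-(x-s)^2/2b^2}:\ j=0,1,2\},$$
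*and these windows have positive width.*

*Proof.* If $P\ne N_{\pm1}$, then $P$ is not supported on a line. The second term of (2.1) is then a positive multiple of the Gaussian cross-entropy of a law with nonsingular covariance, so it has compact sublevel sets. The first term is continuous and non-negative. The minimisers thus form a nonempty compact set.

If $P$ has a positive density $g$ with $g\log g$ bounded, then $q$ differs by a constant from
$$D_b(\theta):=\int K_b(w-v)\Big[g\log\frac g{\psi_\theta}-g+\psi_\theta\Big]dw\ \ge\ \int K_b(w-v)\big(\sqrt g-\sqrt{\psi_\theta}\big)^2dw.\tag{2.2}$$
A Gaussian $g$ is therefore its own unique best fit, which gives calibration.

Locality holds because $\log\psi_\theta$ is quadratic, and because $N_{\pm1}$ is recognised from $\int K_b(w-v)(w_1\mp w_2)^2dP=0$. The widths are positive since $\int x^2e^{-(x-s)^2/2b^2}d\gamma>0$. ∎

### 2.4 Theorems for the generalised cross-spectrum

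The proofs are given in Appendix A. The first theorem gives the cost of locality.

**Theorem 2.1.** *Let $F$ and $G$ be windows of positive width, and let $R$ be a dependence measure that is local to $(F,G)$ and has gain $a$. Then, for every frequency $\omega$,*
$$\sup_{\text{white test series}}|f^R_{12}(\omega)|\ \ge\ \frac{|a|}{\sigma_F\sigma_G}.\tag{2.3}$$
*Equality holds for $R(X,Y)=a\operatorname E[u_F(X)u_G(Y)]/(\sigma_F\sigma_G)$, which is local to $(F,G)$ and has gain $a$.*

The second theorem does not assume locality. For a calibrated measure, its hypothesis is necessary for the coherence to be free of poles.

**Theorem 2.2.** *Let $R$ be a dependence measure, and fix one frequency $\omega_0$. Suppose that $f^R_{12}(\omega_0)=0$ for every test series in which one of the two components is a Gaussian series whose ordinary spectrum vanishes at $\omega_0$. Then*
$$R(P)=R(N_1)\,\rho(P)\qquad\text{for all }P\in\mathcal P.$$

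The third theorem concerns the measures that retain the classical positivity.

**Definition 2.4.** A dependence measure is *non-negative definite* if $R(N_1)=1$, and the matrix $[R(X_i,X_j)]$ is symmetric and non-negative definite for every finite family of standard normal variables, whatever their joint law.

The matrix condition is equivalent to non-negative definiteness of $f^R(\omega):=[f^R_{k\ell}(\omega)]$ for all finitely dependent series of all dimensions. One direction is Herglotz's theorem, and the other follows by considering i.i.d. vectors.

**Theorem 2.3.** *A non-negative definite dependence measure has a gain $a\in[0,1]$. For every normalised, strictly stationary $d$-variate series whose ordinary correlations and $R$-correlations are absolutely summable,*
$$\int_{-1/2}^{1/2}\operatorname{tr}\Big\{\big(f^{1/2}f^Rf^{1/2}\big)^{1/2}\Big\}\,d\omega\ \ge\ d\sqrt a.\tag{2.4}$$
*For $d=1$, this reads $\int\sqrt{f f^R}\,d\omega\ge\sqrt a$.*

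*Conversely, let $0<a<1$, and let $f_1,f_2$ be strictly positive even trigonometric polynomials of integral one, with $\int\sqrt{f_1f_2}\,d\omega>\sqrt a$. Then there are non-negative definite measures $R_n$ of gain $a$, and finitely dependent normalised univariate series $Z^{(n)}$, whose spectra $(f,f^{R_n})$ converge uniformly to $(f_1,f_2)$. In particular, the constant in (2.4) is best possible for every $d$.*

## 3 Examples and interpretations

### 3.1 The local Gaussian coherence

Write $\mathcal Q_{v,b}$ for the squared coherence of $\rho_{v,b}$.

**Corollary 3.1.** *Let $v\in\mathbb R^2$ and a frequency $\omega_0$ be given.*

1. *For every $b>0$, some white test series has $\mathcal Q_{v,b}(\omega_0)>1$. At $v=(0,0)$, the supremum over white test series is at least*
$$\Big(1+\frac1{b^2(b^2+2)}\Big)^3.\tag{3.1}$$
2. *For every $M$, there is a white test series whose local Gaussian correlations converge at all lags as $b\to0^+$, and whose limiting squared coherence at $\omega_0$ exceeds $M$.*
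3. *For every $b>0$, some test series has $\mathcal Q_{v,b}(\omega)\to\infty$ as $\omega\to\omega_0$.*

*Proof.* The first claim in item 1 follows from Lemma 2.1 and Theorem 2.1. The only odd generator of $F=F_{0,b}$ is $xe^{-x^2/2b^2}$, and the other generators are even, so
$$\sigma_F^2=\frac{\big(\int x^2e^{-x^2/2b^2}d\gamma\big)^2}{\int x^2e^{-x^2/b^2}d\gamma}=\frac{(1+2b^{-2})^{3/2}}{(1+b^{-2})^3}.$$
The expression (3.1) equals $\sigma_F^{-4}$.

For item 2, apply Lemma B.1 with $\vartheta=1/2$ to the windows of the intervals $(v_i-\delta,v_i+\delta)$. The lag $h$ density equals that of $N_{r_h}$ near $v$, so by Lemma B.5 the limiting local correlation is $r_h$. The sum of these is $1/(2\sigma_F\sigma_G)$, which tends to infinity as $\delta\to0$. The interleaving in the proof of Theorem 2.1 transfers the result from frequency zero to $\omega_0$.

For item 3, note that $\rho_{v,b}(N_1)=1$, and that $\rho_{v,b}\ne\rho$ by item 1. Theorem 2.2 thus gives a test series with a nonzero local cross-spectrum at $\omega_0$, and with a Gaussian component whose spectrum vanishes there. By calibration, that spectrum is also the local auto-spectrum of the component. Both local auto-spectra are nonzero trigonometric polynomials, and the claim follows. ∎

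For the bandwidth $b=0.6$ used in JT23, the bound (3.1) exceeds 10.3. The series behind this number are well behaved. Both local auto-spectra are identically one, the cross-lag densities are smooth and positive, and the minimisers of (2.1) are unique. The failure of the coherence is therefore present without complex auto-spectra, small denominators or estimation error.

By (B.2), the ordinary squared coherence of the same series at frequency zero is close to $\sigma_F^4\approx0.097$ when $\vartheta$ is near one and $n$ is large. The ordinary and local values are then approximately reciprocal.

### 3.2 Measures that do have a coherence

Theorem 2.1 can also be read as a bound on the gain. If $R$ is local to $(F,G)$, has gain $a$ and $R(N_1)=1$, and has squared coherence at most one on white test series, then
$$|a|\le\sigma_F\sigma_G.$$

For the window of the interval $I=(s-\delta,s+\delta)$,
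$$\sigma_F^2=\int_Ix^2d\gamma+\frac{(\int_Ix\,d\gamma)^2}{1-\gamma(I)}.$$
As $\delta\to0$, this is asymptotic to $2\delta s^2\varphi(s)$ when $s\ne0$, and to $\frac23\varphi(0)\delta^3$ when $s=0$. A narrow window with a valid coherence must thus shrink weak Gaussian correlations almost to zero.

The correlation between $\mathbb 1\{X\le s\}$ and $\mathbb 1\{Y\le s\}$, which underlies the quantile coherency, is the extremal measure for the window spanned by $1$ and this indicator. Its gain is $\varphi(s)^2/\{\Phi(s)(1-\Phi(s))\}$, and no measure with that window and a valid coherence has a larger one.

Theorem 2.3 limits the hidden periodicities that a non-negative definite measure can display. Suppose that $f\equiv1$, while $f^R$ places a fraction $p$ of its mass on a frequency set of measure $\varepsilon$. The Cauchy–Schwarz inequality gives
$$\sqrt a\le\sqrt{p\varepsilon}+\sqrt{(1-p)(1-\varepsilon)}.$$
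In the limit of a narrow peak, at most a fraction $1-a$ of the power can lie in it.

## 4 Conclusion

The difficulty with the local Gaussian coherence cannot be removed by changing the point, the bandwidth or the local model. Among bounded calibrated functions of the lagged copulas, only the normal scores correlation has a coherence without poles. A valid coherence can be recovered by lowering the gain. Theorems 2.1 and 2.3 give the exact limits for this, in terms of the width of the windows and of the distance from the ordinary spectrum.

The bound (2.3) is sharp over the class of local measures. For the local Gaussian correlation itself it is only a lower bound, and the exact supremum at a fixed bandwidth has not been determined here. Spectra that use more than the bivariate copulas are not covered.

## Appendix A: The proofs of Theorems 2.1–2.3

**Proof of Theorem 2.1.** Fix $\vartheta\in(0,1)$, and take the white test series from Lemma B.1. The projection $\Pi_F\otimes\Pi_G$ does not change integrals against $f(x)g(y)$ for $f\in F$ and $g\in G$. Locality thus gives $R(Z_{1,t+h},Z_{2,t})=R(N_{r_h})$.

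The $r_h$ are non-negative, their sum is $\vartheta/(\sigma_F\sigma_G)$, and their maximum tends to zero as $n\to\infty$. Hence
$$f^R_{12}(0)\to a\vartheta/(\sigma_F\sigma_G).$$
Letting $\vartheta\to1$ proves (2.3) at $\omega=0$.

Next, interleave $k$ independent copies of a white test series, one on each residue class modulo $k$. The result is a white test series with cross-spectrum $f^R_{12}(k\omega)$. Since $k\omega$ can be brought arbitrarily close to an integer, (2.3) holds for every $\omega$.

By Mehler's formula, $\operatorname E[u_F(X)u_G(Y)]$ has gain $\langle u_F,x\rangle\langle u_G,x\rangle=\sigma_F\sigma_G$. For a white test series, $u_F(Z_{1,t})$ and $u_G(Z_{2,t})$ are white noises of unit variance, so their ordinary cross-spectrum has modulus at most one. This gives the case of equality. ∎

The next proof passes from linearity on each Gaussian subspace to global linearity, somewhat in the spirit of Gleason (1957). Combining additivity with the central limit theorem is a familiar device; see Mattner (1999) for additive functionals under a continuity assumption. Here the necessary continuity is supplied by Lemmas B.3 and B.4.

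**Proof of Theorem 2.2.** Let $(X_i,Y_i)$ be i.i.d. with law $P$, and put
$$r=\rho(P),\qquad S_n=n^{-1/2}\sum_{i\le n}X_i,\qquad T_n=n^{-1/2}\sum_{i\le n}Y_i.$$
Lemma B.2, applied in both arguments, gives
$$R(S_n,T_n)=n^{-1}\sum_{i,j}R(X_i,Y_j)=R(P).$$

Let $W,W'$ be further independent standard normal variables, and put $s=\sqrt{15}/4$. Let $P_n$ be the law of $(S_n/4+sW,\ T_n/4+sW')$, and let $P_\infty=N_{r/16}$. Lemma B.2 also gives
$$R(P_n)=R(P)/16,\qquad R(P_\infty)=R(N_1)\,r/16.\tag{A.1}$$
The densities of $P_n$ are equicontinuous. By the central limit theorem, they converge locally uniformly to the density of $P_\infty$.

It remains to control the tails. Consider any pair $(X,Y)=(S/4+sW,\ T/4+sW')$, where the law of $(S,T)$ is in $\mathcal P$. All the $P_n$, including $P_\infty$, are of this form. Given $X=x$, the law of $(S,T)$ has density
$$\frac{\varphi((x-S/4)/s)}{s\varphi(x)}\le s^{-1}e^{x^2/2}$$
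with respect to its unconditional law, and $W'$ is still standard normal.

Fix $L>0$, and put $t=\max(|x|,L)$. If $|Y|\ge t$, then $|T|\ge2t$ or $|W'|\ge t/2$. Therefore
$$\Pr(|Y|\ge t\mid X=x)\le2s^{-1}e^{-3t^2/2}+2e^{-t^2/8}\le5e^{-L^2/8}=:\varepsilon_L.$$
The restriction of $P_n$ to $\{|y|>L,\ |y|\ge|x|\}$ thus has first marginal at most $\varepsilon_L\gamma$, and second marginal at most $\gamma$. The symmetric statement holds on $\{|x|>L,\ |x|>|y|\}$.

These two sets partition the complement of $[-L,L]^2$. On the square itself, the restriction of $P_n-P_\infty$ tends to zero in the norm of Section B.2. By (B.5) and Lemma B.4,
$$\limsup_{n\to\infty}|R(P_n)-R(P_\infty)|\le4\eta(\varepsilon_L).$$
Let $L\to\infty$ and use (A.1). ∎

**Proof of Theorem 2.3.** *The gain.* Put $\kappa(r)=R(N_r)$. Let $[r_{ij}]$ be a non-negative definite matrix with entries in $(-1,1)$, and let $(V_i)$ be centred Gaussian with this covariance.

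Apply Definition 2.4 to the variables $V_i+\sqrt{1-r_{ii}}\,W_{i,\nu}$, $\nu\le n$, where the $W_{i,\nu}$ are further independent standard normals. Averaging over $\nu$ and letting $n\to\infty$ shows that $[\kappa(r_{ij})]$ is non-negative definite.

The theorem of Schoenberg (1942) and Rudin (1959) states that any real function on $(-1,1)$ with this property, for matrices of all sizes, is a convergent power series with non-negative coefficients. Since $\kappa(0)=0$ and $\kappa\le1$, the gain $a$ exists and lies in $[0,1]$.

*The linear part of $R$.* Consider any family of standard normal variables, and adjoin independent standard normals $W_1,W_2,\dots$. By Definition 2.4, there is a map $\xi$ from the standard normal variables on this probability space into a Hilbert space, with $\langle\xi(X),\xi(Y)\rangle=R(X,Y)$.

For $X$ in the original family and $0<\varepsilon\le1$, put
$$X^{\varepsilon,\nu}=\varepsilon X+\sqrt{1-\varepsilon^2}\,W_\nu,\qquad\xi_\varepsilon(X)=\lim_{n\to\infty}\frac1n\sum_{\nu\le n}\xi(X^{\varepsilon,\nu}).$$
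The limit exists in norm, since the summands are unit vectors with equal pairwise inner products. Moreover, $\xi_1=\xi$, and
$$\langle\xi_\varepsilon(X),\xi_\delta(Y)\rangle=R(X^{\varepsilon,1},Y^{\delta,2}).\tag{A.2}$$

For $Y=X$, the right-hand side is $\kappa(\varepsilon\delta)$. It follows that $\xi_\varepsilon(X)/\varepsilon$ is Cauchy as $\varepsilon\to0$. Its limit $\zeta(X)$ satisfies
$$\|\zeta(X)\|^2=\langle\zeta(X),\xi(X)\rangle=a.\tag{A.3}$$

By (A.2), both $\langle\zeta(X),\xi(Y)\rangle$ and $R_0(X,Y):=\langle\zeta(X),\zeta(Y)\rangle$ depend only on the law of $(X,Y)$. Thus $R_0$ is a dependence measure, with $R_0(N_r)=ar$.

The spectral matrices of $R_0$ are non-negative definite, and its auto-spectrum for a Gaussian series is $af$. It therefore satisfies the hypothesis of Theorem 2.2, which gives $R_0=a\rho$.

*The inequality.* Assume that $a>0$, since there is otherwise nothing to prove. The $2d$ Hilbert space sequences $\xi(Z_{k,t})$ and $\zeta(Z_{k,t})/\sqrt a$ are jointly stationary. By Herglotz's theorem, they have a non-negative definite matrix spectral measure.

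Its diagonal blocks have the densities $f^R$ and $f$, so its off-diagonal block also has a density $c$. Equation (A.3) gives $\int\operatorname{tr}c\,d\omega=d\sqrt a$.

Non-negativity of the block matrix implies that $c=(f^R)^{1/2}Hf^{1/2}$ for a contraction $H(\omega)$. Hence $|\operatorname{tr}c|$ is at most the trace norm of $f^{1/2}(f^R)^{1/2}$, as in Olkin and Pukelsheim (1982). This trace norm is the integrand of (2.4).

*The converse.* By uniform approximation and scaling, there is an even trigonometric polynomial $c$ with $0\le c\le\sqrt{f_1f_2}$ and $\int c\,d\omega=\sqrt a$. Let $(A_t,B_t)$ be the centred, finitely dependent Gaussian series with auto-spectra $f_1,f_2$ and cross-spectrum $c$. Then
$$V_t=(B_t-\sqrt aA_t)/\sqrt{1-a}$$
is standard normal and independent of $A_t$.

Encode both variables in one, by a shuffle of the kind used by Kimeldorf and Sampson (1978):
$$Z^{(n)}_t=\Phi^{-1}\Big(\frac{\lfloor n\Phi(A_t)\rfloor+\Phi(V_t)}n\Big).$$
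This variable is standard normal. It converges to $A_t$ almost surely, and hence in $L^2$. Furthermore, $V_t=s_n(Z^{(n)}_t)$, where $s_n(z)=\Phi^{-1}(n\Phi(z)\bmod1)$.

Put $\varepsilon_n=\operatorname E[Z_t^{(n)}V_t]$, which tends to zero. For large $n$, define
$$u_n(z)=\sqrt a\,z+\sqrt{1-a}\ \frac{s_n(z)-\varepsilon_nz}{\sqrt{1-\varepsilon_n^2}},\qquad R_n(X,Y)=\operatorname E[u_n(X)u_n(Y)].$$
The function $u_n$ has mean zero and variance one, and $\langle u_n,x\rangle=\sqrt a$. Thus $R_n$ is non-negative definite with gain $a$.

Since $u_n(Z_t^{(n)})\to B_t$ in $L^2$, and the range of dependence does not grow with $n$, the two spectra converge uniformly to $f_1$ and $f_2$.

Finally, the affinity $\int\sqrt{f_1f_2}\,d\omega$ can take any value in $(0,1]$, so it can be chosen just above $\sqrt a$. Taking $d$ independent copies gives sharpness in dimension $d$. ∎

## Appendix B: The underlying results

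### B.1 White series that look Gaussian through a window

For $|r|<1$, let $m_r=dN_r/dN_0$.

**Lemma B.1.** *Let $F,G$ be windows of positive width, let $0<\vartheta<1$, and put*
$$\lambda_h=(1-|h|/n)_+,\qquad r_h=\frac{\vartheta\lambda_h}{n\sigma_F\sigma_G}.$$
*For all large $n$, there is a white test series such that, for every $h$, the pair $(Z_{1,t+h},Z_{2,t})$ has density $(\Pi_F\otimes\Pi_G)m_{r_h}$ with respect to $N_0$. These densities lie between $1/2$ and $2$.*

*Proof. The target densities.* For $|r|\le1/10$, Taylor's theorem applied to the explicit formula for $m_r$ gives
$$|m_r(x,y)-1-rxy|\le Cr^2e^{(x^2+y^2)/8}.\tag{B.1}$$
For both types of window, $\|\Pi_Fg\|_\infty\le C_F\sup_x|g(x)|e^{-x^2/8}$. It follows that, uniformly in $x$, $y$ and $h$,
$$M_h:=(\Pi_F\otimes\Pi_G)m_{r_h}-1=\frac{\lambda_h}n\big\{\vartheta\,u_F(x)u_G(y)+O(1/n)\big\}.\tag{B.2}$$
This gives the last claim of the lemma. Since windows contain the constants, $M_h$ integrates to zero in each variable.

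*Coupling two sums.* Choose a finite smooth partition of unity $\{\chi_k\}$ on $\mathbb R$, with bounded derivatives, such that
$$p_k:=\int\chi_k\,d\gamma>0,\qquad\tau:=\sum_k\frac1{p_k}\Big(\int\chi_k'\,d\gamma\Big)^2>\vartheta.$$
This is possible because $\int\chi_k'd\gamma=\int x\chi_kd\gamma$, so that $\tau$ is close to $\int x^2d\gamma=1$ for smoothed indicators of a fine partition. Put $\beta=\sqrt{\vartheta/\tau}<1$.

On $(\mathbb R^{2n},\gamma^{\otimes2n})$, let $S=n^{-1/2}\sum_iu_F(x_i)$ and $T=n^{-1/2}\sum_ju_G(y_j)$, and define
$$c=\sum_k\frac1{p_k}\big(\chi_k(S)-\operatorname E\chi_k(S)\big)\big(\chi_k(T)-\operatorname E\chi_k(T)\big).$$
Both expectations tend to $p_k$, by the central limit theorem. Hence, uniformly,
$$c=\sum_k\chi_k(S)\chi_k(T)/p_k-1+o(1)\ge-1-o(1).$$

Since $u_F$ is bounded and has mean zero, Taylor's theorem gives, uniformly in $x$,
$$\operatorname E[\chi_k(S)\mid x_i=x]-\operatorname E\chi_k(S)=n^{-1/2}\Big(u_F(x)\int\chi_k'\,d\gamma+o(1)\Big).$$
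The same holds for $T$, so
$$c_0(x,y):=\operatorname E[c\mid x_i=x,\ y_j=y]=\frac1n\big\{\tau\,u_F(x)u_G(y)+o(1)\big\}.$$

*An exact correction.* For $|h|<n$, define $e_h$ by
$$\beta\lambda_h\Big(\beta c_0+\frac{1-\beta}{4n-2}\,e_h\Big)=M_h.\tag{B.3}$$
Each $e_h$ integrates to zero in each variable. Since $\beta^2\tau=\vartheta$, the leading terms cancel, and $\max_h\|e_h\|_\infty\to0$.

For large $n$, the function
$$\frac{1+\beta}2+\beta c+\frac{1-\beta}{4n-2}\sum_{|h|<n}\ \prod_{j:\ 1\le j,\,j+h\le n}\big(1+e_h(x_{j+h},y_j)\big)$$
is therefore non-negative. It integrates to one over all the $x_i$, and also over all the $y_j$. It is thus the density of a law $Q_n$ whose two $n$-variate marginals are $\gamma^{\otimes n}$.

Under $Q_n$, the pair $(x_{j+h},y_j)$ has density
$$1+\beta c_0+\frac{1-\beta}{4n-2}\,e_h,$$
since the products for the other lags leave this pair independent.

*Stationarity.* The following is a Rokhlin tower of finite range. Mark the integers independently with probability $p$. Call $\{t,\dots,t+n-1\}$ a *block* if the last mark at or before $t+n-1$ is $t-jn$, for some $0\le j<J$.

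Two overlapping blocks would share this mark, and hence coincide. A given integer lies in a block with probability
$$np\sum_{j=0}^{J-1}(1-p)^{jn+n-1}.$$
This tends to one when first $J\to\infty$ and then $p\to0$. For fixed $J$, it is continuous in $p$ and vanishes at $p=0$. It can therefore be made equal to $\beta$.

Draw the observations independently from $Q_n$ on each block, and as independent standard normals elsewhere. The series is a finite-range function of an i.i.d. sequence, and each component is i.i.d. standard normal given the blocks. It is thus a white test series.

The times $t$ and $t+h$ share a block with probability $\beta\lambda_h$. By (B.3), the lag $h$ density is $1+M_h$. ∎

### B.2 Consequences of a spectral zero

Throughout this section, $R$ satisfies the hypothesis of Theorem 2.2.

**Lemma B.2.** *Let $U\sim\gamma^{\otimes n}$ and $Y\sim\gamma$ have any joint law. For every unit vector $\alpha$,*
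$$R(\alpha'U,Y)=\sum_i\alpha_iR(U_i,Y),\qquad R(Y,\alpha'U)=\sum_i\alpha_iR(Y,U_i).$$

*Proof.* For $|\alpha|\le1$, put
$$\phi(\alpha)=R\big(\alpha'U+\sqrt{1-|\alpha|^2}\,W,\ Y\big),$$
where $W\sim\gamma$ is independent of $(U,Y)$. Then $\phi(0)=0$. The first identity follows if $\phi$ is linear.

Let $(X_t,U_t)$ be a centred, stationary, finitely dependent Gaussian series with $X_t\sim\gamma$ and $U_t\sim\gamma^{\otimes n}$. Given this series, draw the $Y_t$ independently from the conditional law of $Y$ given $U=U_t$. Then $(X_t,Y_t)$ is a test series.

With $\alpha_h=\operatorname E[X_{t+h}U_t]$, the residual $X_{t+h}-\alpha_h'U_t$ is independent of $(U_t,Y_t)$. Hence $R(X_{t+h},Y_t)=\phi(\alpha_h)$. If the spectrum of $X$ vanishes at $\omega_0$, the hypothesis gives
$$\sum_h\phi(\alpha_h)z^h=0,\qquad z:=e^{-2\pi i\omega_0}.\tag{B.4}$$

Put $c=-2\cos2\pi\omega_0$ and $p(B)=1+cB+B^2$, where $B$ is the backshift operator, so that $p(z)=0$. Take $U_t$ i.i.d., and let $W_t$ be an independent i.i.d. standard normal series. For vectors with $|d|,|e|\le1/4$, set
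$$X_t=p(B)\big(d'U_t+e'U_{t-2}+sW_t\big).$$
Here $(\alpha_0,\dots,\alpha_4)=(d,\ cd,\ d+e,\ ce,\ e)$. The squared lengths sum to at most $14/16$, so $s$ can be chosen to give unit variance.

Subtract from (B.4) the same equation for $(d,0)$ and for $(0,e)$. This leaves
$$\phi(d+e)=\phi(d)+\phi(e).$$
Since $\phi$ is bounded, it equals a linear function $\ell$ on the ball of radius $1/4$.

Next, let $X$ have a spectrum proportional to
$$1-\big(1-|p(e^{-2\pi i\omega})|^2/16\big)^k.$$
This non-negative even trigonometric polynomial vanishes at $\omega_0$, and it tends boundedly to one almost everywhere as $k\to\infty$. For large $k$, the autocorrelations of $X$ therefore satisfy $|\rho_X(h)|\le1/4$ for all $h\ne0$.

For $|\alpha|\le1$, put $U_t=\alpha X_t+V_t$, with $V_t$ i.i.d. $\mathrm N(0,I-\alpha\alpha')$ and independent of $X$. Then $\alpha_h=\rho_X(h)\alpha$, and (B.4) becomes
$$0=\phi(\alpha)+\ell(\alpha)\sum_{h\ne0}\rho_X(h)z^h=\phi(\alpha)-\ell(\alpha).$$

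The second identity follows in the same way from the series $(Y_t,X_t)$, after complex conjugation. ∎

**Lemma B.3.** *$R$ is affine on $\mathcal P$.*

*Proof.* Let $P_1,P_2\in\mathcal P$, and put $P_0=N_0$. Let $J$ take the values $0,1,2$ with probabilities $1-p_1-p_2,\ p_1,\ p_2$. Given $J$, let $(V,Y)$ have law $P_J$, and let $W\sim\gamma$ be independent of $(J,V,Y)$.

Put $(U_1,U_2)=(W,V)$ if $J=2$, and $(U_1,U_2)=(V,W)$ otherwise. Both $(U_1,U_2)$ and $(V,W)$ have law $\gamma^{\otimes2}$, and $U_1+U_2=V+W$. Lemma B.2 gives
$$R(U_1,Y)+R(U_2,Y)=R(V,Y).$$
With $\Delta_i=P_i-N_0$, this says that
$$R(N_0+p_1\Delta_1)+R(N_0+p_2\Delta_2)=R(N_0+p_1\Delta_1+p_2\Delta_2).$$

The case $P_1=P_2$ shows that $p\mapsto R(N_0+p\Delta_1)$ is additive on $[0,1]$. It is bounded, so it equals $pR(P_1)$. The case $p_1+p_2=1$ now gives the claim. ∎

It follows that $R$ extends linearly to the span of $\mathcal P$. A further extension is needed, to measures with other marginals.

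For a finite signed measure $\Lambda$ on $\mathbb R\times\mathbb R^n$, let $\|\Lambda\|$ be the least $C$ such that the two marginals of $|\Lambda|$ are at most $C\gamma$ and $C\gamma^{\otimes n}$. Only measures of finite norm are considered. If $\Lambda$ has marginals $\Lambda_1,\Lambda_2$ and total mass $m$, put
$$\Lambda^\circ=\Lambda-\Lambda_1\otimes\gamma^{\otimes n}-\gamma\otimes\Lambda_2+m\,\gamma\otimes\gamma^{\otimes n}.$$
This measure has zero marginals, and $\|\Lambda^\circ\|\le4\|\Lambda\|$.

Suppose that $\|\Lambda\|=1/4$. The positive and negative parts of $\Lambda^\circ$ then have common marginals $\nu_1\le\gamma/2$ and $\nu_2\le\gamma^{\otimes n}/2$. Adding
$$(\gamma-\nu_1)\otimes(\gamma^{\otimes n}-\nu_2)/(1-\nu_1(\mathbb R))$$
to each part gives two laws $Q^\pm$ with marginals $\gamma$ and $\gamma^{\otimes n}$. By scaling, every $\Lambda^\circ$ is thus of the form $4\|\Lambda\|(Q^+-Q^-)$.

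For $n=1$, define $R(\mu):=R(\mu^\circ)$. This is linear, it agrees with $R$ on $\mathcal P$, and it vanishes on products $\nu\otimes\gamma$. With $C_R=8\sup_{\mathcal P}|R|$,
$$|R(\mu)|\le C_R\|\mu\|.\tag{B.5}$$

For a unit vector $\alpha$, let $\Lambda^\alpha$ be the image of $\Lambda$ under $(x,y)\mapsto(x,\alpha'y)$, and let $\Lambda^{(i)}$ be its image under $(x,y)\mapsto(x,y_i)$. Taking these images commutes with the operation $\circ$, and does not increase the norm.

Lemma B.2, applied to $Q^\pm$, gives $R(\Lambda^\alpha)=\sum_i\alpha_iR(\Lambda^{(i)})$. With all $\alpha_i=n^{-1/2}$, it follows that
$$\Big|\sum_iR(\Lambda^{(i)})\Big|\le C_R\sqrt n\,\|\Lambda\|.\tag{B.6}$$

**Lemma B.4.** *There is a function $\eta$, with $\eta(\varepsilon)\to0$ as $\varepsilon\to0$, such that $|R(\mu)|\le\eta(\varepsilon)$ for every positive measure $\mu$ on $\mathbb R^2$ that has one marginal at most $\varepsilon\gamma$ and the other at most $\gamma$.*

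*Proof.* Lemma B.2 is symmetric in the two arguments, so it may be assumed that $\mu_1\le\varepsilon\gamma$ and $\mu_2\le\gamma$. Let $m\le\varepsilon$ be the mass of $\mu$, and let $g=d\mu_2/d\gamma\in[0,1]$. For $2\le n\le1/\varepsilon$, put
$$\Lambda(dx,dy)=\sum_{i=1}^n\mu(dx,dy_i)\prod_{j\ne i}(\gamma-\mu_2)(dy_j).$$

The first marginal of $\Lambda$ is $n(1-m)^{n-1}\mu_1\le\gamma$. The second has density $\sum_ig(y_i)\prod_{j\ne i}(1-g(y_j))\le1$. Hence $\|\Lambda\|\le1$.

For every $i$,
$$\Lambda^{(i)}=(1-m)^{n-1}\mu+(n-1)(1-m)^{n-2}\,\mu_1\otimes(\gamma-\mu_2).$$
Now $R(\mu_1\otimes\gamma)=0$, $\|\mu_1\otimes\mu_2\|\le\varepsilon$, and $(1-m)^{n-1}\ge1/3$. Equations (B.5) and (B.6) therefore give
$$|R(\mu)|\le3C_R\big(n^{-1/2}+n\varepsilon\big).$$
For small $\varepsilon$, take $n=\lfloor\varepsilon^{-2/3}\rfloor$. The remaining values of $\varepsilon$ are covered by (B.5). ∎

### B.3 The limit of a vanishing bandwidth

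**Lemma B.5.** *Let $P\in\mathcal P$ have a Lebesgue density $g$, with $dP/dN_0$ bounded above and away from zero. If $g$ equals the density $\psi_*$ of $N_r$ near $v$, where $|r|<1$, then $\rho_{v,b}(P)\to r$ as $b\to0^+$.*

*Proof.* For $\psi_\theta=\psi_*$, the bracket in (2.2) is bounded and vanishes near $v$. Any minimiser $\theta_b$ therefore has $D_b(\theta_b)=O(b^6)$.

Define the quadratic polynomial
$$p_b(w)=\tfrac12\log(\psi_{\theta_b}/\psi_*)(v+bw).$$
The inequality in (2.2) gives
$$\int_{|w|\le1}(e^{p_b}-1)^2\,dw=O(b^6).$$

Thus $p_b\to0$ in measure on the unit disc. The convergence is uniform there, since the quadratics form a finite-dimensional space. Eventually $|p_b|\le2|e^{p_b}-1|$ on the disc, so all coefficients of $p_b$ are $O(b^3)$.

The Hessian of $p_b$ is $-b^2/2$ times the difference between the precision matrices of $\psi_{\theta_b}$ and $\psi_*$. This difference is therefore $O(b)$. ∎
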